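# The Price of Data-Independent Quantization in Dimension-Free Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Ng showed that two bits per entry suffice to estimate a sub-Gaussian covariance matrix at an operator norm rate governed by its effective rank. Their quantizer computes a dithering scale for each coordinate from the unquantized data. We determine what is possible when the quantizers must be fixed before any data are seen. Consider covariance matrices in dimension $d$ with operator norm at most $1$ and trace at most $r$, and put $L=3+\log(d/r)$. With any fixed number of bits per entry, the optimal sample size for error $\epsilon$ is of order
$$\frac{r}{\epsilon^2}\log\min\Big\{L,\frac r\epsilon\Big\}+\sqrt{\log d\cdot\log\frac1\epsilon}.$$
The lower bound allows arbitrary measurable quantizers, shared randomness and arbitrary estimators. The upper bound uses one bit. Thus no data-independent scheme is free of the dimension. For dithered threshold quantizers with $M$ levels, the optimal order is $(1+L/M)\,r/\epsilon^2$. We also construct a one-bit quantizer with no parameters whose scales are chosen by the decoder after quantization. It recovers the error bound of Chen and Ng with $\log n$ in place of $\log(nd)$. When the overall scale is unknown, no data-independent scheme can remove this factor $\log n$.

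## 1 Introduction

Let $X_1,\dots,X_n$ be independent copies of a centered random vector $X\in\mathbb R^d$. We want to estimate $\Sigma=\mathbb E XX^\top$ in operator norm when only a few bits of each entry $X_{ij}$ are kept. We work with the following distributions.

**Definition 1.** The vector $X$ is *$K$-sub-Gaussian* if $\|\langle X,v\rangle\|_{\psi_2}\le K\|\langle X,v\rangle\|_{L^2}$ for every $v\in\mathbb R^d$. For $1\le r\le d$, let $\mathcal P_K(d,r)$ be the set of centered $K$-sub-Gaussian laws on $\mathbb R^d$ with $\|\Sigma\|\le1$ and $\operatorname{Tr}\Sigma\le r$.

Without quantization, the dimension plays no role. Write $r(\Sigma)=\operatorname{Tr}\Sigma/\|\Sigma\|$ for the effective rank. With probability at least $1-3e^{-u}$,
$$\Big\|\frac1n\sum_{i=1}^nX_iX_i^\top-\Sigma\Big\|\lesssim_K\|\Sigma\|\Big(\sqrt{\frac{r(\Sigma)+u}{n}}+\frac{r(\Sigma)+u}{n}\Big).\tag{1.1}$$
See [10], [15, Thm. 9.2.4] and, for this form, [4, Thm. 2]. Hence $O_K(r/\epsilon^2)$ samples give error $\epsilon$ on $\mathcal P_K(d,r)$.

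### 1.1 Related Works

Dirksen, Maly and Rauhut [7] introduced a two-bit estimator that uses one fixed dithering scale. On $\mathcal P_K(d,r)$, its guarantee requires about $d/\epsilon^2$ samples. Chen and Ng [4] gave coordinate $j$ its own scale $\lambda_j=\max_i|X_{ij}|$ and used the triangular dither of [5]. They proved the following for the resulting estimator $\widetilde\Sigma$.

**Theorem 1** ([4, Thm. 5]). *If $n\gtrsim_K\log(nd)$, then with probability at least $1-10(nd)^{-10}-10e^{-10r(\Sigma)}$,*
$$\|\widetilde\Sigma-\Sigma\|\lesssim_K\|\Sigma\|\Big(\sqrt{\frac{r(\Sigma)\log^2(nd)}{n}}+\frac{r(\Sigma)\log^2(nd)}{n}\Big).$$

Dirksen and Maly [6, Thm. 7] obtained a similar bound with scales computed from past samples. Rahmani, Yassaee and Aref [14] proved communication lower bounds in a different model, where each agent sees entire columns of the data before encoding them.

For one-bit estimation of a scalar mean, Lau and Scarlett [11] asked whether interaction is necessary. Non-adaptive protocols turned out to be order-optimal [12, 13]. These protocols assume a known scale and leave the choice of a *center* to the decoder. Ours leaves the choice of *scales* to the decoder, and in our problem non-adaptivity has a cost.

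Our upper bounds use several existing tools: random-sign sketches [1, 3], rounding to a geometric grid [8], scale detection from a dyadic histogram [9], and the matrix mean estimator of Catoni and Giulini [2].

### 1.2 Must the Quantizer Depend on the Data?

Both [4] and [6] need unquantized values in every coordinate to set their scales. The online variant in [4] does too. As observed in [6, Rem. 8], this is a serious cost when the purpose of quantization is cheap acquisition. We therefore ask how far Theorem 1 extends to the following class.

**Definition 2.** An *oblivious $M$-level scheme* consists of a random seed $\omega$, independent of the data, and Borel maps $q_{ij}:\mathbb R\to[M]$ determined by $\omega$. An estimator is any measurable function of $\omega$ and $(q_{ij}(X_{ij}))_{i\le n,j\le d}$. The scheme is a *threshold scheme* if every set $q_{ij}^{-1}(y)$ is an interval.

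The maps may vary with $(i,j)$ and may be arbitrarily dependent. The fixed-scale quantizers of [7] and [4, Sec. 2] are threshold schemes with $M\le4$. They remain so under any data-independent choice of dithers.

Let $n_{\rm obl}$ be the least $n$ for which some oblivious $M$-level scheme and some estimator satisfy
$$\sup_{\mathcal P_K(d,r)}\mathbb E\|\widehat\Sigma-\Sigma\|\le\epsilon.\tag{1.2}$$
Define $n_{\rm thr}$ in the same way for threshold schemes.

### 1.3 Our Contributions

We determine $n_{\rm thr}$ and $n_{\rm obl}$ up to constants, simultaneously in $d$, $r$ and $\epsilon$ (Theorems 3 and 4). For fixed $r$ and $\epsilon$ and two bits per entry, the results separate three models.

| Quantizers | Optimal number of samples |
|---|---|
| Data-driven scales [4] | $\Theta(1)$ |
| Arbitrary oblivious | $\Theta(\sqrt{\log d})$ |
| Oblivious threshold | $\Theta(\log d)$ |

So the dependence on the data in [4] is necessary for a bound free of $d$. On the other hand, Theorem 1 assumes $n\gtrsim\log d$. Under essentially that assumption, Theorem 2 attains its error bound with one oblivious bit per entry and no transmitted scales.

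**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $[N]=\{1,\dots,N\}$, and $\sigma_j^2=\Sigma_{jj}$. When a single copy $X$ is under discussion, $X_j$ is its $j$-th coordinate. The $\psi_2$ norm is $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{Z^2/t^2}\le2\}$. Subscripts on $\lesssim$ and $\asymp$ list the parameters on which constants may depend. Throughout,
$$L=3+\log(d/r),\qquad V=\log\min\{L,r/\epsilon\}.$$

**Overview.** Section 2 introduces the one-bit quantizer. Section 3 states the sharp bounds. Sections 4 and 5 prove their lower and upper halves, and Section 6 concludes. Appendix A proves Theorem 2.

## 2 A One-Bit Quantizer without a Dithering Scale

### 2.1 The Hash Bit

Draw $U$ uniformly from $[0,1)$ and form the grid $G=\{\pm2^{k+U}:k\in\mathbb Z\}$. Let $Z(x)$ be $x$ rounded towards zero to $G$, with $Z(0)=0$. Attach independent fair signs $h(z)$ to the points of $G\cup\{0\}$. The *hash bit* of $x$ is
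$$Y=h(Z(x)).$$
Different entries use independent copies of $(U,h)$.

Having received $Y$, the decoder may pick any $\lambda\ge0$ and compute
$$A_p(\lambda)=\frac{Y}{\kappa_p}\sum_{z\in G,\ |z|\le\lambda}h(z)z^p,\qquad \kappa_p=\int_0^12^{-pu}\,du,\qquad p=1,2.$$
Summing the geometric series gives $|A_p(\lambda)|\le6\lambda^p$. We have $\mathbb E[Yh(z)\mid U]=\mathbf 1\{Z(x)=z\}$, and $Z(x)$ has the law of $2^{-U}x$. Therefore
$$\mathbb EA_p(\lambda)=f_{p,\lambda}(x):=\begin{cases}x^p,&|x|\le\lambda,\\[2pt] \operatorname{sign}(x)^p\,\dfrac{(2\lambda)^p-|x|^p}{2^p-1},&\lambda<|x|\le2\lambda,\\[4pt] 0,&|x|>2\lambda.\end{cases}\tag{2.1}$$
In particular,
$$f_{1,\lambda}(x)^2\le f_{2,\lambda}(x)\le x^2,\qquad |f_{1,\lambda}(x)|\le\lambda,\qquad |x-f_{1,\lambda}(x)|\le|x|\,\mathbf 1\{|x|>\lambda\}.\tag{2.2}$$
So a single bit acts as a dithered quantizer of range $\lambda$ for every $\lambda$ at once.

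By the sub-Gaussian tail bound and Hölder's inequality, there is $C_2=C_2(K)$ such that $\lambda\ge C_2\sigma_j\sqrt t/8$ implies
$$\mathbb P(|X_j|>\lambda)\le2e^{-96t},\qquad\|X_j-f_{1,\lambda}(X_j)\|_{L^4}\lesssim_K\sigma_je^{-12t}.\tag{2.3}$$

### 2.2 Reading the Scales from the Bits

Let $p_j(k)=\mathbb P(|Z(X_j)|=2^{k+U})$. The event in question implies $2^k\le|X_j|<2^{k+2}$.

If $\sigma_j>0$, the Paley–Zygmund inequality gives $\mathbb P(|X_j|>\sigma_j/2)\ge c_0$ for some $c_0=c_0(K)>0$. By Chebyshev's inequality, mass at least $c_0/2$ of this event has $|X_j|\le\sigma_j\sqrt{2/c_0}$. That mass is spread over $O_K(1)$ values of $k$. Hence there is $\alpha=\alpha(K)>0$ such that
$$\text{some }k_j^*\text{ satisfies }2^{k_j^*}\ge\sigma_j/8\text{ and }p_j(k_j^*)\ge2\alpha.\tag{2.4}$$
With $C_*=\sqrt{2/\alpha}$, Chebyshev's inequality also gives
$$p_j(k)\ge\alpha/2\quad\Longrightarrow\quad2^k\le C_*\sigma_j.\tag{2.5}$$

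From $n$ hash bits in coordinate $j$, compute the unbiased estimate
$$\hat p_j(k)=\frac1n\sum_iY_{ij}\big[h_{ij}(2^{k+U_{ij}})+h_{ij}(-2^{k+U_{ij}})\big].$$
By Hoeffding's inequality, with $c_1=\alpha^2/32$,
$$\mathbb P\big(|\hat p_j(k)-p_j(k)|>\alpha/2\big)\le2e^{-c_1n}.\tag{2.6}$$
We say that $k$ is *detected* in coordinate $j$ if $\hat p_j(k)\ge\alpha$.

### 2.3 A One-Bit Covariance Estimator

For $\hat x,\hat y\in\mathbb R^d$, let $H(\hat x,\hat y)$ be the matrix with off-diagonal entries $\hat x_j\hat x_l$ and diagonal entries $\hat y_j$. Given the hash bits of $2n$ samples, the decoder proceeds as follows.

1. Put $N=\lceil e^{c_1n/4}\rceil$. Using the first $n$ samples, let $\hat k_j$ be the largest detected $k\in[-N,N]$, or $-N$ if there is none. Set $\lambda_j=C_22^{\hat k_j}\sqrt{\log n}$.
2. For each of the other $n$ samples, set $\hat x_j=A_1(\lambda_j)$ and $\hat y_j=A_2(\lambda_j)$. Let $\widehat\Sigma_{\rm h}$ be the average of the matrices $H(\hat x,\hat y)$.

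**Theorem 2.** *(a) Let $X$ be centered and $K$-sub-Gaussian with $\Sigma\ne0$. Suppose $n\ge C(K)\log\big(2d+\big|\log\|\Sigma\|\big|\big)$. For every $u\ge0$, with probability at least $1-5e^{-u}-2n^{-10}$,*
$$\|\widehat\Sigma_{\rm h}-\Sigma\|\lesssim_K\|\Sigma\|\log n\,\Big(\sqrt{\frac{r(\Sigma)+u}{n}}+\frac{r(\Sigma)+u}{n}\Big).$$

*(b) There are absolute constants $K_0,n_0,c>0$ with the following property. Let $d=1$ and $n\ge n_0$. For every oblivious $M$-level scheme on $n$ samples and every estimator, some centered $K_0$-sub-Gaussian law with variance $\Sigma\in[1,e^{\sqrt n}]$ satisfies*
$$\mathbb P\Big(|\widehat\Sigma-\Sigma|\ge c\,\Sigma\,\frac{\log n}{\sqrt{Mn}}\Big)\ge\frac14.$$

The proof is in Appendix A. The quantizer depends on none of $n$, $d$, $K$ and $\Sigma$. Unlike the decoder of [4], this decoder needs the seed and an upper bound on $K$.

## 3 The Optimal Sample Complexity

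In both theorems below, $K_0$ and $\epsilon_0$ are absolute constants. We assume $K\ge K_0$, $0<\epsilon\le\epsilon_0$, $1\le r\le d$ and $M\ge2$. We begin with threshold schemes.

**Theorem 3.** *We have*
$$n_{\rm thr}\asymp_K\frac r{\epsilon^2}\Big(1+\frac LM\Big).$$

Our main theorem covers all oblivious schemes.

**Theorem 4.** *We have*
$$\frac r{\epsilon^2}\Big(1+\frac VM\Big)+\sqrt{\frac{\log d\cdot\log(1/\epsilon)}{M\log M}}\ \lesssim\ n_{\rm obl}\ \lesssim_K\ \frac{rV}{\epsilon^2}+\sqrt{\log d\cdot\log(1/\epsilon)}.$$
*In particular, the two sides have the same order for every fixed $M$. The upper bound is attained with one bit per entry.*

*A proof sketch for Theorem 4.* Each coordinate has about $L$ possible dyadic scales. A map with $M$ values must reuse its symbols across these scales, and this has two effects.

First, a value that is $\sqrt V$ standard deviations large typically shares its symbol with a constant fraction of the bulk. Its frequency can then be learned only to accuracy $n^{-1/2}$, although the value is rare. This produces the factor $V$.

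Second, consider a coordinate hidden among $4^W$ decoys that are each $2^W$ times smaller. About $nW/\log d$ of its $n$ symbols can distinguish it decisively from a decoy. The others contribute a likelihood ratio of $e^{O(n)}$, which is too small when $W$ is a large multiple of $n$. The coordinate is then missed with probability $\exp(-O(n^2/\log d))$.

The matching scheme brackets each scale with a few comparisons and locates it inside the bracket with hash bits. It then estimates the bulk with hash bits and the tails with random thresholds. Complete proofs follow in Sections 4 and 5.

**Remark 1 (Data-Driven Scales).** The sample complexity of $\widetilde\Sigma$ is bounded independently of $d$, although $\log d$ appears in Theorem 1. Condition on the data. By [4, Lem. 1], entry $(j,l)$ of $\widetilde\Sigma-\frac1n\sum_iX_iX_i^\top$ is an average of $n$ independent centered terms of size $O(\lambda_j\lambda_l)$. The expected Frobenius norm of this matrix is therefore $O(\mathbb E\sum_j\lambda_j^2/\sqrt n)=O_K(r\log(2n)/\sqrt n)$. Together with (1.1), this justifies the first row of the table.

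**Remark 2 (Number of Bits).** By Theorem 3, threshold schemes match the unquantized order $r/\epsilon^2$ exactly when they have at least $\log_2L-O(1)$ bits per entry. By Theorem 4, any oblivious scheme whose sample size stays bounded as $d\to\infty$ needs $(1-o(1))\log_2\log d$ bits per entry.

## 4 The Proofs of the Lower Bounds

All constants in this section are absolute. Fix a scheme and an estimator that satisfy (1.2). For $d=1$, both lower bounds reduce to $n\gtrsim\epsilon^{-2}$. This follows from the usual two-point comparison of $\mathcal N(0,1)$ and $\mathcal N(0,1-C\epsilon)$. From now on, $d\ge2$.

Every hard law will have the form $X=S\zeta$. Here $S$ is a fair sign, and $S,\zeta_1,\dots,\zeta_d$ are independent. With $v=\mathbb E\zeta$, the vector $X$ is centered and
$$\Sigma=vv^\top+\operatorname{diag}(\operatorname{Var}\zeta_j).\tag{4.1}$$
Suppose $\|\zeta_j-v_j\|_{\psi_2}^2\lesssim\operatorname{Var}\zeta_j$ for every $j$. Then, by [15, Prop. 2.6.1],
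$$\|\langle X,u\rangle\|_{\psi_2}^2\lesssim\langle v,u\rangle^2+\sum_ju_j^2\operatorname{Var}\zeta_j=u^\top\Sigma u.$$
So $X$ is $K_0$-sub-Gaussian. We reveal the signs $S_1,\dots,S_n$ to the estimator, which can only help it.

### Step 1: Reduction to One Coordinate

**Lemma 1.** *Let $\mu$ be a finitely supported symmetric law with variance $\sigma^2\in[\frac r{4d},\frac14]$ and $\psi_2$ norm at most $2\sigma$. Let $\nu$ be an odd signed measure with $|\nu|\le\mu/2$ and*
$$\beta:=\int x\,d\nu=\frac{40\epsilon\sigma}{\sqrt r}.$$
*Put $I(q)=\sum_y\nu(q^{-1}y)^2/\mu(q^{-1}y)$, with $0/0=0$. Then $\frac1d\sum_{i,j}\mathbb EI(q_{ij})>\frac1{32}$.*

*Proof.* Suppose not. Let $m=\lceil r/(16\sigma^2)\rceil$. Then $m\le\lceil d/4\rceil$ and $r/16\le m\sigma^2\le5r/16$. By Markov's inequality, there is a set $J$ of $m$ coordinates, each with $\sum_i\mathbb EI(q_{ij})\le1/16$. Pick $j_0\notin J$.

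For $\theta\in\{\pm1\}^J$, take $\zeta_{j_0}=1/2$, take $\zeta_j\sim\mu+\theta_j\nu$ for $j\in J$, and set the other coordinates to zero. For $j\in J$, the law of $|\zeta_j|$ is the same as under $\mu$. Also $\beta\le\sigma/2$, so $\operatorname{Var}\zeta_j\ge3\sigma^2/4$. By (4.1),
$$\operatorname{Tr}\Sigma=\tfrac14+m\sigma^2\le r,\qquad\|\Sigma\|\le\tfrac14+m\beta^2+\sigma^2\le1.$$
Hence all these laws belong to $\mathcal P_{K_0}(d,r)$.

Given the seed and the signs, the symbols are independent. Flipping $\theta_j$ affects only column $j$. The $\chi^2$ divergence between the two laws of symbol $(i,j)$ is at most $8I(q_{ij})$. So the total Kullback–Leibler divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Let $\theta$ be uniform. Then $\operatorname{sign}\widehat\Sigma_{jj_0}$ differs from $\theta_j$ with probability at least $1/4$. Let $T$ count these errors. Since $\Sigma_{jj_0}=\theta_j\beta/2$, column $j_0$ gives
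$$\mathbb E\|\widehat\Sigma-\Sigma\|\ge\frac\beta2\,\mathbb E\sqrt T\ge\frac{\beta\,\mathbb ET}{2\sqrt m}\ge\frac{\beta\sqrt m}8\ge\frac{40\epsilon}{32}.$$
This contradicts (1.2). ∎

### Step 2: Threshold Schemes

Let $N=\lfloor\log_4(d/r)\rfloor+1\asymp L$, and let $a_k=2^{-k}/\sqrt{10}$ for $0\le k<N$. Take $\mu_k$ uniform on $\{\pm a_k,\pm2a_k\}$. Its variance is $4^{-k-1}$. Let $\nu_k$ be the odd measure with $\nu_k(\{2a_k\})=\delta$ and $\nu_k(\{a_k\})=-\delta$. The hypotheses of Lemma 1 hold with $\delta\asymp\epsilon/\sqrt r$. Write $I_k$ for the corresponding functional.

By the Cauchy–Schwarz inequality, $I_k(q)\le16\delta^2$ for every map $q$. So every oblivious scheme needs
$$n\gtrsim r/\epsilon^2.\tag{4.2}$$

A threshold map is non-constant on at most $M-1$ of the intervals $\pm[a_k,2a_k]$. If it is constant on both intervals with index $k$, then $I_k(q)=0$. Averaging Lemma 1 over $k$ gives $16\delta^2nM/N\ge1/32$. With (4.2), this proves the lower bound in Theorem 3.

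### Step 3: Hiding the Tail in the Bulk

For a general map, we need to show that the symbol of a typical scale also occurs often at smaller scales. Geometric weights make the relevant sum telescope.

**Lemma 2.** *Let $c:[N]\to[M]$ and $0<\eta\le1/2$. Define*
$$w_k=\sum_{l=1}^k\eta(1-\eta)^{k-l}\,\mathbf 1\{c(l)=c(k)\}.$$
*Then $\sum_{k=1}^N1/w_k\le M\big(2N+\eta^{-1}\log(e/\eta)\big)$.*

*Proof.* Let $k_1<k_2<\cdots$ be the indices of one color. Then $w_{k_1}=\eta$ and
$$w_{k_t}=\eta+(1-\eta)^{k_t-k_{t-1}}w_{k_{t-1}}\le1.$$
Using $1-x\le\log(1/x)$ and $-\log(1-\eta)\le2\eta$, we get for $t\ge2$
$$\frac\eta{w_{k_t}}=1-\frac{(1-\eta)^{k_t-k_{t-1}}w_{k_{t-1}}}{w_{k_t}}\le\log\frac{w_{k_t}}{w_{k_{t-1}}}+2\eta(k_t-k_{t-1}).$$
Thus $\sum_t\eta/w_{k_t}\le1+\log(1/\eta)+2\eta N$. Now sum over the colors. ∎

Given $\eta\le e^{-4}$ and $a_0>0$, put
$$\Gamma=\sqrt{\log(1/\eta)},\qquad N=\lceil\eta^{-2}\rceil,\qquad a_l=a_0\Gamma^l.$$
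For $k\in[N]$, define a symmetric law $\mu_k$ as follows. For $1\le l\le k$, place mass $\frac14\eta(1-\eta)^{k-l}$ at each of $\pm a_l$. Add the remaining mass, which is at least $1/2$, equally to $\pm a_{k-1}$.

The only points of modulus above $a_{k-1}$ are $\pm a_k$, and their total mass is $\eta/2$. Hence
$$\tfrac12a_{k-1}^2\le\int x^2d\mu_k\le2a_{k-1}^2,\qquad\int e^{x^2/a_{k-1}^2}\,d\mu_k\le e+\tfrac12<4.\tag{4.3}$$
By Jensen's inequality, the $\psi_2$ norm of $\mu_k$ is at most $\sqrt2a_{k-1}$. This is at most twice its standard deviation.

For any map $q:\mathbb R\to[M]$, define
$$J_k(q)=\frac1{\mu_k\{x:q(x)=q(a_k)\}}+\frac1{\mu_k\{x:q(x)=q(-a_k)\}}.$$
Apply Lemma 2 to the colorings $l\mapsto q(a_l)$ and $l\mapsto q(-a_l)$. Each denominator is at least a quarter of the corresponding $w_k$, so
$$\frac1N\sum_{k=1}^NJ_k(q)\le24M.\tag{4.4}$$

We now prove $n\gtrsim rV/(M\epsilon^2)$. By (4.2), we may assume that $V$ exceeds a large constant. Take $\eta=e^{-V/4}$, and choose $a_0$ so that $a_N=1/4$. Then $N\log\Gamma\lesssim\sqrt L\log L$ and $L$ is large. So all variances in (4.3) lie in $[\frac r{4d},\frac14]$.

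Let $\nu_k$ have mass $\pm\delta_k$ at $\pm a_k$, with $\delta_k$ chosen to give the value of $\beta$ required in Lemma 1. Then
$$\delta_k\asymp\frac\epsilon{\Gamma\sqrt r}\le\sqrt{\epsilon/r}\le\eta^2.$$
As $\eta$ is small, $\delta_k\le\eta/8$, and therefore $|\nu_k|\le\mu_k/2$. Finally, $I_k(q)\le\delta_k^2J_k(q)$. Averaging Lemma 1 over $k$ and using (4.4) gives
$$n\gtrsim\frac{r\Gamma^2}{M\epsilon^2}=\frac{rV}{4M\epsilon^2}.\tag{4.5}$$

### Step 4: Hiding a Coordinate among Decoys

It remains to prove
$$n^2\gtrsim\frac{\log d\cdot\log(1/\epsilon)}{M\log M}.\tag{4.6}$$
By (4.2), we may assume $d\ge16$. Let $N\asymp\log d$ be the largest even integer with $4^N\le d$. Put
$$\Lambda=(44M)^{8n},\qquad W=\lceil\log_4(4\Lambda)\rceil\asymp n\log M,\qquad a_l=2^{l-N-1}\quad(l\in[N]).$$
If $W>N/2$, then $n\gtrsim\log d/\log M$. Multiplying this by (4.2) gives (4.6). So assume $W\le N/2$.

*4.1) Choosing a poorly protected scale.* For $N/2<k\le N$, define
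$$m_{ij}=\#\{1\le l\le k-W:\ q_{ij}(S_ia_l)=q_{ij}(S_ia_k)\}.$$
Consider the coloring $l\mapsto q_{ij}(S_ia_l)$. If $k$ is the $p$-th index of its color, then $m_{ij}\ge p-W$. So for $t\ge W$, at most $2Mt$ values of $k$ have $m_{ij}<t$. For $k$ uniform on its $N/2$ values, it follows that
$$\mathbb P(m_{ij}<W)\le\frac{4MW}N,\qquad\mathbb P\Big(m_{ij}\ge W,\ \frac{4N}{m_{ij}}>z\Big)\le\frac{16M}z.$$

Define
$$G_j=\{i:m_{ij}<W\},\qquad\Lambda_j=\prod_{i\notin G_j}\frac{4N}{m_{ij}}\ge1.$$
The two bounds give $\mathbb E|G_j|\le4MnW/N$ and $\mathbb E\log\Lambda_j\le n\log(44M)$. Call $j$ *good* if
$$|G_j|\le g:=\frac{32MnW}N\qquad\text{and}\qquad\Lambda_j\le\Lambda.$$
By Markov's inequality, $j$ is good with probability at least $3/4$. We can therefore fix $k$ with $\frac1d\sum_j\mathbb P(j\text{ good})\ge3/4$. The probability is now over the seed and the signs only.

*4.2) The hard laws.* Put $s=4^{N-k}$ and $D=4^W$, so that $sD<d$. Take the $sD$ coordinates most likely to be good and divide them into $s$ groups of size $D$. Pick one further coordinate $j_0$, and set $\zeta_{j_0}=1/2$.

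Independently in each group, choose one *signal* coordinate uniformly at random. The others are *decoys*. A decoy has law
$$\mu=\tfrac12\operatorname{Unif}\{\pm a_{k-W}\}+\tfrac12\operatorname{Unif}\{\pm a_l:1\le l\le k-W\}.$$
A signal equals $a_k$ with probability $1/2$ and is drawn from $\mu$ otherwise. All remaining coordinates are zero.

Signals and decoys are bounded by twice their standard deviations. Moreover,
$$\|\Sigma\|\le\operatorname{Tr}\Sigma\le\tfrac14+sa_k^2+sDa_{k-W}^2=\tfrac34.$$
So each placement of the signals gives a law in $\mathcal P_{K_0}(d,1)$.

The entry $\Sigma_{jj_0}$ is $a_k/4$ for a signal and $0$ for a decoy. In each group, let $\hat\jmath$ maximize $\widehat\Sigma_{jj_0}$. If $\hat\jmath$ is not the signal, then some entry of column $j_0$ in that group has error at least $a_k/8$. If this happens in $T$ groups, then
$$\|\widehat\Sigma-\Sigma\|\ge\frac{a_k}8\sqrt T\ge\frac T{16s}.\tag{4.7}$$

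*4.3) Bounding the probability of a miss.* Fix a group. Condition on the seed, the signs and all symbols outside the group. Let $P_j$ be the law of the group's symbols when $j$ is the signal. Let $Q$ be their law when every coordinate is a decoy. Obtain $P_j'$ from $P_j$ by drawing the entries $(i,j)$ with $i\in G_j$ from $\mu$. Then
$$P_j\ge2^{-|G_j|}P_j',\qquad P_j'\le\Lambda_jQ.$$
The first inequality holds because the signal law dominates $\mu/2$. For the second, let $i\notin G_j$. A decoy produces the symbol $q_{ij}(S_ia_k)$ with some probability $p\ge m_{ij}/(4N)$. So the likelihood ratio at entry $(i,j)$ is at most $\frac12+\frac1{2p}\le\frac1p$.

For good $j$ we obtain $P_j(\hat\jmath\ne j)\ge2^{-g}\big(1-\Lambda Q(\hat\jmath=j)\big)$. Since $\sum_jQ(\hat\jmath=j)=1$ and $\Lambda/D\le1/4$, the conditional probability of a miss is at least
$$2^{-g}\Big(\frac{\#\{\text{good }j\text{ in the group}\}}D-\frac14\Big).$$
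Averaging gives $\mathbb ET/s\ge2^{-g}/2$. By (4.7) and (1.2), $\epsilon\ge2^{-g}/32$. Thus $g\gtrsim\log(1/\epsilon)$, which is (4.6).

Together, (4.2), (4.5) and (4.6) prove the lower bound in Theorem 4. ∎

## 5 The Proofs of the Upper Bounds

In this section constants may depend on $K$, and the law of $X$ lies in $\mathcal P_K(d,r)$. We use the following result.

**Lemma 3** ([2, Prop. 4.1]). *Let $H_1,\dots,H_n$ be independent copies of a square-integrable random matrix $H$, and let $t,\rho>0$. There is a statistic $\mathcal E(u,v)$, computed from $H_1,\dots,H_n,t,\rho$, with the following property. For each $z>0$, with probability at least $1-e^{-z}$, all unit vectors $u,v$ satisfy*
$$|\mathcal E(u,v)-u^\top(\mathbb EH)v|\le\frac t2\,\mathbb E(\theta^\top H\theta')^2+\frac{\rho+z}{nt}.$$
*Here $\theta\sim\mathcal N(u,I/\rho)$, $\theta'\sim\mathcal N(v,I/\rho)$ and $H$ are independent.*

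It lets us pass from estimates of single entries to an operator norm bound without losing logarithms.

**Lemma 4.** *Let the pairs $(\hat x_j,\hat y_j)$, $j\in[d]$, be independent given $X$. Put $\bar X=\mathbb E[\hat x\mid X]$ and $\xi=\hat x-\bar X$. Suppose $\bar X_j^2\le\mathbb E[\hat y_j\mid X]\le X_j^2$. Suppose also that numbers $b_j$ and $\rho\ge1$ satisfy*
$$\sigma_j^2+\big\|\mathbb E[\xi_j^2\mid X]\big\|_{L^2}+\|\hat y_j\|_{L^2}\lesssim b_j\lesssim1,\qquad\sum_jb_j\lesssim\rho.$$
*From $\rho$ and $n$ independent copies of $(\hat x,\hat y)$, one can compute $\widehat\Sigma$ with $\|\widehat\Sigma\|\le1$ and*
$$\mathbb E\|\widehat\Sigma-\Sigma\|\lesssim\sqrt{\rho/n}+\Delta,\qquad\Delta:=\sup_{\|u\|=1}\|\langle X-\bar X,u\rangle\|_{L^4}.$$

*Proof.* Apply Lemma 3 to $H=H(\hat x,\hat y)$ with $t=\sqrt{\rho/n}$. Let $\widehat\Sigma$ minimize $\sup_{u,v}|\mathcal E(u,v)-u^\top Av|$ over $\|A\|\le1$. Its error is at most $2$, so we may assume $\Delta\le1$.

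The matrix $\mathbb EH-\mathbb E\bar X\bar X^\top$ is diagonal. Its $j$-th entry lies between $0$ and $\Sigma_{jj}-\mathbb E\bar X_j^2$. Therefore
$$\|\mathbb EH-\Sigma\|\le2\|\mathbb E\bar X\bar X^\top-\Sigma\|\le6\Delta.\tag{5.1}$$

For a fixed vector $\theta$, define $\Phi(\theta)=\|\langle\bar X,\theta\rangle\|_{L^4}^2+\sum_jb_j\theta_j^2$. Let $\operatorname{off}$ denote deletion of the diagonal, and write
$$H=\bar X\bar X^\top+\bar X\xi^\top+\xi\bar X^\top+\operatorname{off}(\xi\xi^\top)+\operatorname{diag}(D_j),\qquad D_j=\hat y_j-\bar X_j^2-2\bar X_j\xi_j.$$
The assumptions give $\|D_j\|_{L^2}\lesssim b_j$. Put $e_j=\mathbb E[\xi_j^2\mid X]$. For fixed $\theta,\theta'$, conditional independence gives
$$\mathbb E\langle\bar X,\theta\rangle^2\langle\xi,\theta'\rangle^2=\sum_j\theta_j'^2\,\mathbb E\big[\langle\bar X,\theta\rangle^2e_j\big],\qquad\mathbb E\big(\theta^\top\operatorname{off}(\xi\xi^\top)\theta'\big)^2\le2\sum_{j\ne l}\theta_j^2\theta_l'^2\,\mathbb E[e_je_l].$$
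Also $\|\sum_j\theta_j\theta_j'D_j\|_{L^2}\lesssim\sum_jb_j|\theta_j\theta_j'|$. Applying the Cauchy–Schwarz inequality to each of the five terms yields
$$\mathbb E(\theta^\top H\theta')^2\lesssim\Phi(\theta)\Phi(\theta').$$

Now let $\theta\sim\mathcal N(u,I/\rho)$ with $\|u\|=1$. Since $\Delta\le1$, we have $\Phi(u)\lesssim1$. Since $|\bar X_j|\le|X_j|$, we have $(\mathbb E\|\bar X\|^4)^{1/2}\lesssim\sum_j\sigma_j^2\lesssim\rho$. Hence
$$\mathbb E\Phi(\theta)\le2\Phi(u)+\frac2\rho\Big((3\mathbb E\|\bar X\|^4)^{1/2}+\sum_jb_j\Big)\lesssim1.$$
By Lemma 3 and (5.1), with probability at least $1-e^{-z}$,
$$\|\widehat\Sigma-\Sigma\|\le2\sup_{u,v}|\mathcal E(u,v)-u^\top\Sigma v|\lesssim\Delta+(1+z)\sqrt{\rho/n}.$$
Integrating the tail completes the proof. ∎

### Step 1: Threshold Bits and Theorem 3

Put $s_0=\sqrt{r/d}$ and $\bar\sigma_j=\sigma_j+s_0$, so that $\sum_j\bar\sigma_j^2\le4r$. Let $\pi$ be the average of the two probability densities proportional to $(1+|t|)^{-2}$ and $(1+|t|)^{-1}(s_0+|t|)^{-1}$. Then
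$$1/\pi(t)\lesssim(1+|t|)\min\{1+|t|,\ L(s_0+|t|)\}.$$

The *threshold bit* of $x$ is $\mathbf 1\{x>\tau\}$, where $\tau\sim\pi$. Let $g_p(x)=x^p-f_{p,\lambda}(x)$, and define
$$B_p(\lambda)=\frac{g_p'(\tau)}{\pi(\tau)}\big(\mathbf 1\{x>\tau\}-\mathbf 1\{0>\tau\}\big).$$
Then $\mathbb EB_p(\lambda)=g_p(x)$. Since $|g_p'(t)|\le3|t|^{p-1}\mathbf 1\{|t|>\lambda\}$ almost everywhere,
$$\mathbb EB_p(\lambda)^2\lesssim\phi_p(x):=\mathbf 1\{|x|>\lambda\}\,|x|^{2p-1}(1+|x|)\min\{1+|x|,\ L(s_0+|x|)\}.$$
Hölder's inequality and $\sigma_j\le1$ give
$$\|\phi_p(X_j)\|_{L^2}\lesssim\min\big\{1,\ L\,\bar\sigma_j^{2p}\,\mathbb P(|X_j|>\lambda)^{1/4}\big\},\qquad p=1,2.\tag{5.2}$$

For Theorem 3, use $M-1$ independent thresholds per entry. They define an $M$-level threshold map whose value determines all $M-1$ bits. Let $\hat x_j$ and $\hat y_j$ be the averages of $B_1(0)$ and $B_2(0)$ over these bits. Their conditional means are $X_j$ and $X_j^2$, and averaging divides the conditional variances by $M-1$. By (5.2), Lemma 4 applies with
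$$\Delta=0,\qquad b_j=\min\{1,(1+L/M)\bar\sigma_j^2\},\qquad\rho=(1+L/M)r.$$
This completes the proof of Theorem 3. ∎

For Theorem 4 we use three batches of $n$ samples each, where
$$n\ge C\Big(\frac{rV}{\epsilon^2}+\sqrt{\log d\cdot\log(1/\epsilon)}\Big)\tag{5.3}$$
and $C=C(K)$ is large. Put $N=\lceil\log_4d\rceil$ and $W=\lfloor c_1n/16\rfloor$. By (5.3), $2^W\ge4C_*$. Also $n\ge Cr/\epsilon$, so each exponentially small factor $e^{-cn}$ below absorbs fixed powers of $n$, $r$ and $1/\epsilon$.

All quantizers in all three batches are fixed in advance. Only the decoder treats the batches in order.

### Step 2: Bracketing the Scales

For each entry of the first batch, draw an independent integer $k_{ij}$. With probability $1/2$ it equals $-W$. Otherwise it is uniform on $\{-N,\dots,0\}$. Send $\mathbf 1\{|X_{ij}|>2^{k_{ij}}\}$. The decoder computes
$$\ell_j=\max\big(\{-N\}\cup\{k_{ij}:|X_{ij}|>2^{k_{ij}}\}\big).$$
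Since $4^{\ell_j}\le1/d+\sum_iX_{ij}^2$, we have
$$\mathbb E\sum_j4^{\ell_j}\le2nr.\tag{5.4}$$

Let $\mathcal B=\{j:C_*\sigma_j>2^{\ell_j+2W}\}$ be the set of badly bracketed coordinates, and let $\Sigma_{\mathcal B}$ be the corresponding principal submatrix. We claim that
$$\mathbb E\|\Sigma_{\mathcal B}\|\lesssim\epsilon^2.\tag{5.5}$$
Let $v_j$ be the columns of $\Sigma^{1/2}$. Then $\|v_j\|=\sigma_j$ and $\|\Sigma_{\mathcal B}\|=\|\sum_{j\in\mathcal B}v_jv_j^\top\|$.

*2.1) Coordinates with $\sigma_j\ge2^{1-W}$.* Each sample has $k_{ij}=-W$ and $|X_{ij}|>2^{-W}$ with probability at least $c_0/2$. One such sample ensures $j\notin\mathcal B$. Bounding the norm by the trace, these coordinates contribute at most $r(1-c_0/2)^n\le\epsilon^2$.

*2.2) Coordinates with $\sigma_j<2^{1-W}$.* If $\sigma_j\le2^{W+2-N}$, then $j\notin\mathcal B$ because $\ell_j\ge-N$.

For each remaining $j$, the $W$ integers $k$ with $2^{-W-1}\sigma_j<2^k\le\sigma_j/2$ lie in $\{-N,\dots,0\}$. If some sample has $|X_{ij}|>\sigma_j/2$ and has $k_{ij}$ among these integers, then $j\notin\mathcal B$.

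Let $E_j$ be the event that at least $c_0n/2$ samples have $|X_{ij}|>\sigma_j/2$. It fails with probability at most $e^{-cn}$. So the coordinates where it fails contribute at most $re^{-cn}\le\epsilon^2$.

Given the data, the variables $\chi_j=\mathbf 1\{j\in\mathcal B\}\mathbf 1_{E_j}$ are independent. By (5.3), their conditional means are at most
$$\Big(1-\frac W{2N+2}\Big)^{c_0n/2}\le\exp\Big(-\frac{cn^2}{N+1}\Big)\le\epsilon^4.$$
The conditional mean of $\sum_j\chi_jv_jv_j^\top$ is thus dominated by $\epsilon^4\Sigma$. Bounding the centered part in Frobenius norm gives
$$\mathbb E\Big\|\sum_j\chi_jv_jv_j^\top\Big\|\le\epsilon^4+\Big(\epsilon^4\sum_j\sigma_j^4\Big)^{1/2}\le\epsilon^4+\epsilon^2(4^{1-W}r)^{1/2}\le2\epsilon^2,$$
where the sums run over the remaining coordinates. This proves (5.5).

### Step 3: Locating the Scales

The second batch sends hash bits. Let $\hat k_j$ be the largest detected index in the window $[\ell_j-W,\ell_j+3W]$, or $\ell_j-W$ if there is none. Set
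$$\hat\sigma_j=2^{\hat k_j}\,\mathbf 1\{\hat k_j\le\ell_j+2W\}.$$
Let $\mathcal F$ be the set of $j$ such that $|\hat p_j(k)-p_j(k)|>\alpha/2$ for some $k$ in the window. Given the first batch, (2.6) yields $\mathbb P(j\in\mathcal F)\le e^{-c_1n/2}$.

By (2.5),
$$\hat\sigma_j^2\le C_*^2\sigma_j^2+4^{\ell_j-W}+4^{\ell_j+2W}\mathbf 1\{j\in\mathcal F\}.$$
Since $4^{2W}\le e^{c_1n/4}$, (5.4) gives
$$\mathbb E\sum_j\hat\sigma_j^2\lesssim r.\tag{5.6}$$

Call $j$ *lost* if $j\notin\mathcal F$ and $\hat\sigma_j<\sigma_j/8$. We claim that
$$j\text{ lost}\quad\Longrightarrow\quad j\in\mathcal B\ \text{ and }\ \hat\sigma_j\le C_*2^{-W}\sigma_j.\tag{5.7}$$
If $\hat\sigma_j=0$, then an index above $\ell_j+2W$ was detected, and (2.5) gives $j\in\mathcal B$. Otherwise $\hat k_j<k_j^*$. By (2.4), $k_j^*$ would have been detected had it been in the window, so $k_j^*>\ell_j+3W$. Then (2.5) gives $C_*\sigma_j>2^{\ell_j+3W}\ge2^W\hat\sigma_j$. This proves (5.7).

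### Step 4: Estimating the Covariance

For each entry of the third batch, a fair coin in the seed selects either a hash bit or a threshold bit. The decoder sets
$$\lambda_j=\min\{1,\ C_2\sqrt V\hat\sigma_j\},\qquad\rho=r+\sum_j\lambda_j^2.$$
By (5.6), $\mathbb E\rho\lesssim rV$. Call $j$ *corrected* if $L\le r/\epsilon$ or $\lambda_j=1$. For each sample, define
$$(\hat x_j,\hat y_j)=\begin{cases}2\big(A_1(\lambda_j),A_2(\lambda_j)\big)&\text{for a hash bit},\\ 2\big(B_1(\lambda_j),B_2(\lambda_j)\big)\,\mathbf 1\{j\text{ corrected}\}&\text{for a threshold bit}.\end{cases}$$

Condition on the first two batches. The mean of this pair given $X$ is $(X_j,X_j^2)$ if $j$ is corrected. Otherwise it is $(f_{1,\lambda_j}(X_j),f_{2,\lambda_j}(X_j))$. By (2.2), the first hypothesis of Lemma 4 holds in both cases. We apply the estimator of that lemma and take $b_j=\lambda_j^2+\bar\sigma_j^2$.

The required moment bounds hold for every uncorrected $j$, because $|A_p(\lambda_j)|\le6\lambda_j^p$. By (5.2), they also hold whenever $\lambda_j=1$.

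*4.1) The case $L\le r/\epsilon$.* Here $V=\log L$ and $\log d\le2r/\epsilon$. So (5.3) gives $W\ge N$, which forces $\mathcal B=\emptyset$. It also gives $\mathbb P(\mathcal F\ne\emptyset)\le de^{-c_1n/2}\le\epsilon$. Since the error never exceeds $2$, this event contributes at most $2\epsilon$.

When $\mathcal F=\emptyset$, no coordinate is lost, by (5.7). If $\lambda_j<1$, then (2.3) gives $L\,\mathbb P(|X_j|>\lambda_j)^{1/4}\lesssim1$. So (5.2) gives the moment bounds for these $j$ as well. Every coordinate is corrected, so $\Delta=0$.

*4.2) The case $L>r/\epsilon$.* Here $V=\log(r/\epsilon)$. Only coordinates with $\lambda_j=1$ are corrected, so the moment bounds always hold. It remains to bound $\Delta$.

Write $X-\bar X=X^{\rm lost}+R$, where $X^{\rm lost}$ keeps only the lost coordinates of $X$. There are three kinds of coordinates.

- If $j$ is lost, then (5.7) gives $\lambda_j\le\sigma_j\epsilon/r<1$. So $j$ is uncorrected, and $|R_j|=|\bar X_j|\le\sigma_j\epsilon/r$.
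- If $j\in\mathcal F$, then $|R_j|\le|X_j|$.
- For any other $j$, either $j$ is corrected and $R_j=0$, or (2.3) gives $\|R_j\|_{L^4}\lesssim\sigma_j\epsilon/r$.

Lost coordinates lie in $\mathcal B$. So sub-Gaussianity gives $\|\langle X^{\rm lost},u\rangle\|_{L^4}^2\lesssim\|\Sigma_{\mathcal B}\|$ for unit $u$. Also $\|\langle R,u\rangle\|_{L^4}^2\le\sum_j\|R_j\|_{L^4}^2$. Averaging over the first two batches and using (5.5), we obtain
$$\mathbb E\Delta^2\lesssim\mathbb E\|\Sigma_{\mathcal B}\|+\epsilon^2+re^{-c_1n/2}\lesssim\epsilon^2.$$

In both cases, Lemma 4 and (5.3) give
$$\mathbb E\|\widehat\Sigma-\Sigma\|\lesssim\sqrt{rV/n}+\epsilon\lesssim\epsilon.$$
Replacing $\epsilon$ by a small constant multiple of itself changes (5.3) only by a constant factor. This completes the proof of Theorem 4. ∎

## 6 Concluding Remarks

The data-driven scales of Chen and Ng give a sample complexity free of the dimension, which no oblivious scheme with a bounded number of bits can do. Theorems 3 and 4 measure the loss exactly. Three matters remain open.

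**More Levels.** Theorem 3 is sharp in $M$. Theorem 4 is sharp for each fixed $M$, but we have not determined its optimal dependence on $M$.

**Unknown Overall Scale.** Theorem 2(b) shows that the factor $\log n$ in Theorem 2(a) is necessary at effective rank one. We do not claim that the full factor is necessary at large effective rank.

**Computation and Randomness.** The estimator of Theorem 2 is an explicit average. The estimators of Theorems 3 and 4 use the minimization in Lemma 4, for which we give no efficient algorithm. All three need a seed shared with the decoder. The lower bounds hold without any restriction on computation or shared randomness.

## Appendix A: The Proof of Theorem 2

**Part (a).** Constants may depend on $K$. The assumption on $n$ ensures that
$$2d(2N+1)e^{-c_1n}\le n^{-10},\qquad C_*\|\Sigma\|^{1/2}\le2^N,\qquad d\,4^{-N}\le\|\Sigma\|.$$
By (2.4)–(2.6), with probability at least $1-n^{-10}$, every $j$ satisfies $\sigma_j/8\le2^{\hat k_j}\le C_*\sigma_j+2^{-N}$. Condition on a first half of the data and seed for which this holds. Then
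$$\max_j\lambda_j^2\lesssim\|\Sigma\|\log n,\qquad\sum_j\lambda_j^2\lesssim\operatorname{Tr}\Sigma\cdot\log n.\tag{A.1}$$

Put $\bar X_j=f_{1,\lambda_j}(X_j)$, $\xi=\hat x-\bar X$, $R=X-\bar X$ and $\tilde x=\hat x+R=X+\xi$. By (2.3), $\mathbb E\|R\|^2\lesssim n^{-24}\operatorname{Tr}\Sigma$. The first inequality in (5.1) does not use $\|\Sigma\|\le1$, and it gives
$$\|\mathbb EH-\Sigma\|\le4\,\mathbb E\|R\|\|X\|\lesssim n^{-12}\operatorname{Tr}\Sigma.$$
Now decompose
$$H=\tilde x\tilde x^\top+\operatorname{diag}(\hat y_j-\hat x_j^2)+(\hat x\hat x^\top-\tilde x\tilde x^\top).$$
We bound the deviation of the average of each term from its mean.

*First term.* Given $X$, the $\xi_j$ are independent and centered, with $|\xi_j|\le7\lambda_j$. Their conditional variances are at least $\lambda_j^2/4$. Indeed, the grid has two points with modulus in $(\lambda_j/2,\lambda_j]$. At least one of them differs from $Z(X_j)$ and so enters $A_1(\lambda_j)$ with an independent sign.

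It follows that $\tilde x$ is centered and $O_K(1)$-sub-Gaussian, with covariance $\Sigma+\operatorname{diag}(\mathbb E\xi_j^2)$. Then (1.1) and (A.1) give the claimed bound with probability at least $1-3e^{-u}$.

*Second term.* Its $j$-th entry is bounded by $42\lambda_j^2$. Let $w_j=\lambda_j^2/\sum_l\lambda_l^2$. By Hoeffding's inequality and a union bound, with probability at least $1-2e^{-u}$, the deviation in every entry $j$ is at most a constant times
$$\lambda_j^2\sqrt{\frac{u+\log(1/w_j)}n}\le\sqrt{\frac{u\lambda_j^4+\lambda_j^2\sum_l\lambda_l^2}n}.$$
By (A.1), this is within the claimed bound.

*Third term.* The expected norm of its deviation is at most
$$2\,\mathbb E\|R\|\big(\|\hat x\|+\|\tilde x\|\big)\lesssim n^{-12}\sqrt{\log n}\,\operatorname{Tr}\Sigma.$$
By Markov's inequality, the deviation is $O(\operatorname{Tr}\Sigma/n)$ with probability at least $1-n^{-10}$. Adding the bounds proves (a).

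**Part (b).** Use the laws $\mu_k$ from Step 3 of Section 4, with $\eta=n^{-1/8}$ and $a_0=2$. Put
$$\delta=(24Mn)^{-1/2},\qquad\mu_k'=(1-\delta)\mu_k+\delta\operatorname{Unif}\{\pm a_k\}.$$
Since $\delta\le\eta/2$, the law $\mu_k'$ satisfies (4.3) with $e+1<4$ in place of $e+\frac12$. So both laws are $2$-sub-Gaussian. Since $N=\lceil n^{1/4}\rceil$, their variances lie in $[1,e^{\sqrt n}]$ for large $n$. The two variances are at most $2a_{k-1}^2$, and they differ by at least
$$\delta(\Gamma^2-2)a_{k-1}^2\gtrsim a_{k-1}^2\frac{\log n}{\sqrt{Mn}}.$$

For any map $q$, convexity of the $\chi^2$ divergence gives
$$\chi^2\big(\mu_k'\circ q^{-1}\,\|\,\mu_k\circ q^{-1}\big)\le\delta^2J_k(q)/2.$$
By (4.4), for some $k$ the Kullback–Leibler divergence between the full observations is at most $12Mn\delta^2=1/2$. Their total variation distance is then at most $1/2$. Under one of the two laws, the estimator therefore errs by at least half the difference of the variances with probability at least $1/4$. ∎
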